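# On the Role of Gating in the Minimum Width of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks of bounded width can approximate every continuous map uniformly, and the least width at which they do so is a basic invariant of an architecture. Research on this *minimum width* has concentrated on elementwise activations, whereas many current models use *gated linear units* (GLU). For gated networks with $d$ inputs and $d$ outputs, existing results place it only between $d$ and $2d+O(1)$. We first prove that gated networks need width $4d/3-O(1)$ whenever $d$ is a power of two. We then prove that width $\max\{m+1,\lceil 4d/3\rceil+2\}$ suffices for every input dimension $d$ and output dimension $m$, for gates including SwiGLU, GEGLU, ReGLU and the bilinear gate. The minimum width is therefore $\max\{m,4d/3\}+O(1)$ when $d$ is a power of two and $m\ge d$. In these dimensions, no continuous elementwise activation is universal below width $2d-5$. The upper bound follows from an exact factorization: a dense set of targets can be written as one fixed quadratic layer between two diffeomorphisms.

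## 1 Introduction

Depth allows a network to remain universal when its width is bounded [Lu et al., 2017; Hanin and Sellke, 2017; Kidger and Lyons, 2020]. How small the width can be depends on the norm. For $L^p$ approximation on a cube by ReLU networks with $d$ inputs and $m$ outputs, the answer is $\max\{d,m,2\}$ [Kim et al., 2024]. Uniform approximation is more demanding, because no layer may merge two inputs whose target values are far apart. Here the best general upper bound is

$$\min\{d+m,\ \max\{2d+1,m\}\}+O(1) \tag{1}$$

[Hanin and Sellke, 2017; Hwang, 2025], and the minimum width is unknown for most pairs $(d,m)$ [Chu and Weinkove, 2026].

These results concern neurons that apply an activation to one affine form. A gated neuron [Dauphin et al., 2017; Shazeer, 2020] also multiplies by a second affine form. Gated networks inherit (1), and for $m\ge d$ they trivially need width $m$. For $m=d$ this leaves a factor of two, and it leaves open whether gating reduces the width at all once the depth is unrestricted. We show that it does, and we identify the constant.

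### 1.1 Our contributions

- In Section 3, we prove that gated networks need width at least $(4d-10)/3$ when $d\ge8$ is a power of two and $m\ge d$. The same argument gives $2d-5$ for elementwise networks. Both bounds hold for every continuous activation.
- In Section 4.1, we show that gated networks of width $\max\{m+1,\lceil4d/3\rceil+2\}$ are universal for all $d$ and $m$. In the dimensions above, this determines the minimum width to within six neurons. For every $d$ and every $m\ge4d/3+1$, it determines the minimum width to within one neuron.
- In Section 4.2, we construct the factorization behind the upper bound. A single quadratic layer, which depends only on the width, performs all the merging of inputs before the readout.

We do not determine the minimum width for the remaining pairs $(d,m)$, and we give no bound on the depth.

### 1.2 Related works

Johnson [2019] obtained the lower bound $d+1$ by approximating layers with injective maps. Park et al. [2021] and Kim et al. [2024] found further obstructions for vector-valued targets. Hwang [2025] showed that leaky-ReLU networks of width $D$ approximate all diffeomorphisms of $\mathbb R^D$, and reduced their minimum width to a question about projections of embeddings. We use this viewpoint throughout. For residual networks, Zhou et al. [2026] bound the minimum block width between $\max\{d,m\}$ and the main term of (1).

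The closest lower bound is that of Chu and Weinkove [2026]. They prove that monotone activations need width $d+\min\{d,m\}$ for $d\in\{2,3,4,7,8\}$. Their target is a double covering followed by an immersion, and they show that its collisions persist under odd homotopies. We adopt both ideas. To reach infinitely many dimensions, we replace their projective space by a framed manifold obtained from the work of Mahowald [1977], and their parity count by a bordism class.

Our upper bound lies below $3d/2$, where double points alone no longer describe a generic map (see Melikhov [2017] for the theory above that threshold). We use convex integration [Gromov, 1986] and the method of coning off a singular set [Penrose et al., 1961]. We also use two familiar devices: generating vector fields by Lie brackets [Andersén and Lempert, 1992; Cuchiero et al., 2020], and the dimension count of low-rank matrix recovery [Eldar et al., 2012].

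## 2 Problem Setting

### 2.1 Network architectures

Fix a continuous function $\sigma:\mathbb R\to\mathbb R$, applied coordinatewise. A network is a map $T\circ\Gamma_L\circ\cdots\circ\Gamma_1$, where $L\ge1$ and $T$ is affine. We consider two kinds of layers.

- **Elementwise layer:** $\Gamma(z)=\sigma(Az+a)$.
- **Gated layer:** $\Gamma(z)=\sigma(Az+a)\odot(Bz+b)$, where $\odot$ is the coordinatewise product.

The *width* is the largest output dimension of a layer. It counts the numbers passed between layers. A gated layer has twice the parameters of an elementwise layer of the same width, and we claim no saving in parameters.

We call $\sigma$ *admissible* if there is an open interval on which $\sigma$ is $C^2$ and nowhere zero, and $1/\sigma$ is not affine. The identity, sigmoid, ReLU, GELU and SiLU are all admissible.

### 2.2 Approximation objective

A class of networks is *universal* if it is dense in $C([0,1]^d,\mathbb R^m)$ in the uniform norm. Let $w^{\rm gate}_\sigma(d,m)$ and $w^{\rm el}_\sigma(d,m)$ be the least $D$ for which gated and elementwise networks, respectively, of width at most $D$ are universal. The value is $\infty$ if there is no such $D$. Limits of maps are always uniform on compact sets.

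## 3 Limitations of Narrow Layers

### 3.1 Simulating a network by homeomorphisms

Call $F:\mathbb R^p\to\mathbb R^q$ *$w$-reversible* if $p,q\le w$ and the map $(z,z')\mapsto(F(z),0)$ on $\mathbb R^w$ is a limit of homeomorphisms.

**Lemma 1.** *Let $D\ge d$. A network $\mathbb R^d\to\mathbb R^d$ of width at most $D$ is $(D+1)$-reversible if it is elementwise, and $(\lfloor3D/2\rfloor+1)$-reversible if it is gated.*

The proof, in Appendix A, evaluates one neuron at a time and discards each linear form once it is no longer needed.

### 3.2 A target that needs almost $2d$ coordinates

**Proposition 2.** *Let $8\le n\le d$, where $n$ is a power of two. There are $f\in C([0,1]^d,\mathbb R^d)$ and $r>0$ such that no continuous map*
$$(F,F'):[0,1]^d\to\mathbb R^d\times\mathbb R^{n-5}\qquad\text{with}\quad\sup|F-f|<r$$
*is injective.*

We prove this in Appendix B. Together, the two statements give our lower bound.

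**Theorem 3.** *Let $m\ge d\ge8$, and let $n$ be the largest power of two with $n\le d$. For every continuous $\sigma$,*
$$w^{\rm gate}_\sigma(d,m)\ge\max\{m,\tfrac23(d+n-5)\},\qquad w^{\rm el}_\sigma(d,m)\ge d+n-5.$$

*Proof.* Suppose width $D$ is universal. The image of a network lies in an affine subspace of dimension at most $D$. A target whose image contains the vertices of an $m$-simplex therefore forces $D\ge m\ge d$.

After discarding outputs, some network of width at most $D$ approximates the target of Proposition 2 with error below $r$. If this network is $w$-reversible, then restricting a nearby homeomorphism to the cube shows that $w\ge d+n-4$. Now apply Lemma 1. ∎

## 4 Universality at Width $4d/3$

### 4.1 One gated layer between two diffeomorphisms

We begin with two kinds of maps that gated networks can approximate without extra width. The proof is in Appendix C.

**Lemma 4.** *Let $\sigma$ be admissible and $D\ge2$. For affine forms $r_i,\ell_i$ on $\mathbb R^D$, the map*
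$$z\mapsto\big(r_i(z)+\tfrac12\ell_i(z)^2\big)_{i=1}^D \tag{2}$$
*is a limit of one-layer gated networks of width $D$. Every smooth diffeomorphism of $\mathbb R^D$ is a limit of gated networks of width $D$.*

From now on, $K$ and $K^+$ are the closed balls of radii $1$ and $2$ in $\mathbb R^d$. We fix an integer $k$ and set
$$3k\ge d+3,\qquad N=d+k,\qquad D=N+1. \tag{3}$$
Let $\iota:\mathbb R^N\to\mathbb R^D$ be the standard inclusion. An immersion has *normal crossings* if the normal spaces of the sheets through any point are linearly independent.

**Theorem 5.** *Assume (3). There is a matrix $A$, depending only on $D$, such that*
$$G(z)=\tfrac12z\odot z+Az$$
*has the following property. For every polynomial immersion $f:K^+\to\mathbb R^N$ with normal crossings, there are smooth diffeomorphisms $\Psi_1,\Psi_2$ of $\mathbb R^D$ with*
$$\iota f(x)=\Psi_2\big(G(\Psi_1(x,0))\big)\qquad\text{for all }x\in K.$$

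**Theorem 6.** *For every admissible $\sigma$ and all $d,m\ge1$,*
$$w^{\rm gate}_\sigma(d,m)\le\max\{m+1,\ \lceil4d/3\rceil+2\}.$$

*Proof.* Let $D$ be the right-hand side, so that (3) holds with $N=D-1\ge m$. Rescale the cube into $K$, extend the target to $\mathbb R^d$, and pad its output with zeros.

Since $N>d$, immersions $\mathbb R^d\to\mathbb R^N$ are $C^0$-dense [Hirsch, 1959]. Those with normal crossings are dense among them [Golubitsky and Guillemin, 1973, §III.3]. On $K^+$ both conditions are $C^1$-open, so we may take the approximating map to be polynomial. Theorem 5 and Lemma 4 finish the proof. ∎

**Corollary 7.** *Let $\sigma$ be admissible. If $d\ge8$ is a power of two and $m\ge d$, then*
$$\max\{m,\tfrac{4d-10}3\}\le w^{\rm gate}_\sigma(d,m)\le\max\{m+1,\lceil\tfrac{4d}3\rceil+2\}.$$
*For every $d$ and every $m\ge4d/3+1$, we have $w^{\rm gate}_\sigma(d,m)\in\{m,m+1\}$.*

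For example, when $d=m=1024$, the gated minimum width lies between $1362$ and $1368$. Every elementwise activation needs at least $2043$.

**Remark 1.** Leaky-ReLU networks of width $D$ approximate $\Psi_1$ and $\Psi_2$ [Hwang, 2025]. So a leaky-ReLU network with a *single* gated layer already attains the width in Theorem 6.

### 4.2 Constructing the factorization

Fix $f$ as in Theorem 5. Let $\Delta_r$ be the set of ordered $r$-tuples of distinct points of $K^+$ with the same image. It is compact and semialgebraic, and
$$\dim\Delta_r\le d_r:=N-rk.$$
In particular $\Delta_4$ is empty. From (3) we obtain
$$2d_2+4\le D,\qquad4d_3+4\le D,\qquad d_2+3\le2k,\qquad d_3+3\le k. \tag{4}$$
The layer $G$ must reproduce the double and triple points of $f$ and create no others. We arrange this in four steps.

**Step 1:** We choose $G$ to have highly connected families of double and triple points. Let $\mathcal R_r$ consist of the tuples $(z_1,\dots,z_r)$ of distinct points with the same image under $G$, at which the difference map
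$$(z_1,\dots,z_r)\mapsto\big(G(z_i)-G(z_1)\big)_{i=2}^r \tag{5}$$
is a submersion. The last condition says that the spaces $(\operatorname{im}dG_{z_i})^\perp$ are independent. The set $\mathcal R_r$ is a semialgebraic $D$-manifold, on which the symmetric group $S_r$ acts.

**Proposition 8.** *Let $D\ge4$, $a=\lceil D/2\rceil$ and $a'=\lfloor D/4\rfloor+1$. Let $\mathcal T$ be the space of triples of unit vectors in $\mathbb R^{a'}$ with sum zero. There is a matrix $A$ such that:*

1. *$G$ has finite fibers, and $\{z:\operatorname{corank}dG_z\ge i\}$ has codimension at least $i^2$.*
2. *Some $S_2$-invariant open set $\mathcal D\subset\mathcal R_2$ is homotopy equivalent to $S^{a-1}$.*
3. *There is a continuous $S_3$-equivariant map $\mathcal T\to\mathcal R_3$ such that every pair taken from a triple in its image lies in $\mathcal D$.*

**Step 2:** We assign to each input a point $u(x)$ and a $(d+1)$-frame $U(x)$ on which $dG$ is injective. Put
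$$\mathcal J=\{(z,U)\in\mathbb R^D\times\mathbb R^{D\times(d+1)}:dG_zU\text{ is injective}\}.$$

**Proposition 9.** *There is a continuous map $(u,U):K^+\to\mathcal J$ with the following property. Write $H_x=\operatorname{im}(dG_{u(x)}U(x))$. For every $(x_1,\dots,x_r)\in\Delta_r$, the tuple $(u(x_i))_i$ lies in $\mathcal R_r$, and the $k$-dimensional spaces $H_{x_i}^\perp$ are independent.*

**Step 3:** We turn these pointwise data into an exact identity between smooth maps.

**Proposition 10.** *There are a smooth map $h$ near $K$, as close to $u$ as desired, and an immersion $g$ of a neighborhood of $f(K)\subset\mathbb R^N$ into $\mathbb R^D$, such that*
$$G\circ h=g\circ f\quad\text{on }K.$$
*Moreover, $dg$ is homotopic to $\iota$ through fields of injective linear maps.*

**Step 4:** We remove $g$. The cone over the double set of $f$ has dimension less than $D/2$, so near its image we can make $g$ injective and undo it by a diffeomorphism. A flow then shrinks all of $f(K)$ into this neighborhood.

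Appendices D–G carry out the four steps.

## 5 Conclusion and Future Work

We have determined the minimum width of gated networks, up to an additive constant, when $d$ is a power of two and $m\ge d$, and for all $d$ when $m\ge4d/3+1$. For $m=d$ a power of two, gating lowers the width from about $2d$ to about $4d/3$, and one gated layer gives the whole saving.

It remains to determine the minimum width for other $d$ with $m<4d/3+1$, and for $m<d$. It would also be useful to know how much depth a given accuracy requires near the minimum width.

## A Proof of Lemma 1

Compositions of $w$-reversible maps are $w$-reversible. Affine maps between spaces of dimension at most $w$ are $w$-reversible, because invertible matrices are dense. For $p<w$ and continuous $\psi:\mathbb R^p\to\mathbb R$, so is $z\mapsto(z,\psi(z))$, since it is a linear projection followed by a shear.

Consider a layer with at most $D$ inputs and $D$ neurons, each a continuous function of $s$ linear forms. After step $j$, store the first $j$ outputs and the values of a basis of the forms needed by the remaining neurons. This takes at most
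$$j+\min\{D,s(D-j)\}$$
coordinates. The maximum over $j$ is $D$ for $s=1$ and $\lfloor3D/2\rfloor$ for $s=2$. Each step appends one continuous function of the stored values and then applies a linear map, so one further coordinate suffices. ∎

## B Proof of Proposition 2

Cohomology has coefficients in $\mathbb Z/2$. We use two theorems.

- **Mahowald [1977].** For $n=2^j\ge8$, there is a $(7n/8-1)$-connected finite complex $X$ of dimension $n-1$ with $H^{n-1}(X)=\mathbb Z/2$, together with stable maps $\alpha:S^n\to X$ and $\gamma:X\to S^0$. The operation $Sq^2$ is nonzero on $H^{n-1}$ of the mapping cone $C_\alpha$, and $Sq^n$ is nonzero on $H^0$ of $C_\gamma$.
- **Kahn and Priddy [1978].** There is a stable map $\mathbb{RP}^\infty\to S^0$ through which some odd multiple of any stable map from a connected finite complex to $S^0$ factors.

**Step 1: A class that does not come from $\mathbb{RP}^{n-4}$.** Replace $\gamma$ by an odd multiple that lifts to $\tilde\gamma:X\to\mathbb{RP}^\infty$, and put $\beta=\tilde\gamma\alpha$. Let $t$ generate $H^1(\mathbb{RP}^\infty)$.

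The bottom class of $C_\gamma$ is pulled back from the cone of the Kahn–Priddy map. Since its $Sq^n$ is nonzero, $\tilde\gamma^*t^{n-1}\ne0$. Also $t^{n-3}=Sq^{n/2-2}t^{n/2-1}$, so $\tilde\gamma^*t^{n-3}=0$ by the connectivity of $X$.

The classes $t^{n-1}$ and $t^{n-3}$ extend uniquely to $C_\beta$. Consider
$$\omega=Sq^2t^{n-1}+Sq^4t^{n-3}\in H^{n+1}(C_\beta).$$
Its pullback to $C_\alpha$ is nonzero. If $\beta$ factored through $\mathbb{RP}^{n-4}$, the quotient map to $\mathbb{RP}^\infty/\mathbb{RP}^{n-4}$ would extend over $C_\beta$. Then $\omega$ would be the pullback of $\big(\binom{n-1}2+\binom{n-3}4\big)t^{n+1}$. This is zero because both binomial coefficients are odd. Hence $\beta$ does not factor through $\mathbb{RP}^{n-4}$.

**Step 2: A manifold with a large chart.** By Pontryagin–Thom, $\beta$ is represented by a closed stably framed $n$-manifold $\bar M$ with a map to $\mathbb{RP}^\infty$. Surgery below the middle dimension makes this map $n/2$-connected [Wall, 1970, Theorem 1.2]. The associated double cover $M$, with involution $\tau$, is then $(n/2-1)$-connected.

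By Smale [1962], $M$ has a Morse function with one minimum, one maximum, and all other critical points of index $n/2$. The descending manifold of the maximum is an open copy of $\mathbb R^n$. Its complement $\Sigma$ is compact, and is a finite union of submanifolds of dimension at most $n/2$.

We may assume that $\Sigma\cap\tau\Sigma$ is countable. To see this, choose finitely many vector fields whose values at $(x,\tau x)$ span $T_xM\oplus T_{\tau x}M$ for every $x$. Move $\Sigma$ by the flow of a small generic linear combination. By parametric transversality, its pieces become transverse to those of $\tau\Sigma$.

Embed $M$ in a Euclidean space. Choose $b$ not orthogonal to any of the countably many vectors $x-\tau x$ with $x\in\Sigma\cap\tau\Sigma$. Then
$$s(x)=\big(\langle b,x-\tau x\rangle,\ \operatorname{dist}(x,\Sigma)-\operatorname{dist}(\tau x,\Sigma)\big)$$
is odd under $\tau$ and has no zero on $\Sigma\cup\tau\Sigma$. We regard $O=M\setminus(\Sigma\cup\tau\Sigma)$ as an open subset of $\mathbb R^n$. Choose $\eta>0$ with $M_0=\{|s|\le\eta\}\subset O$.

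**Step 3: The target.** The manifold $\bar M$ minus a point is open and parallelizable, so it immerses in $\mathbb R^n$ [Hirsch, 1961]. This gives a $\tau$-invariant local diffeomorphism $\varphi:O\to\mathbb R^n$. Put $f=\varphi\times\mathrm{id}$ on $O\times\mathbb R^{d-n}$.

Let $B_r\subset\mathbb R^d$ be a small closed ball. Local inverses of $f$ give a continuous map $e:M_0\times B_r\to O\times\mathbb R^{d-n}$ with
$$e(x,0)=(x,0),\qquad f(e(x,v))=(\varphi(x),0)+v.$$
The points $e(x,v)$ and $e(\tau x,-v)$ are always distinct. Rescale the compact image of $e$ into the cube, and extend $f$ continuously from that image.

**Step 4: A collision.** Suppose that $(F,F')$ is injective and $\sup|F-f|<r$. Put
$$(P,P')(x,v)=(F,F')(e(x,v))-(F,F')(e(\tau x,-v)).$$
Then $|P-2v|<2r$. With $\chi=\max\{0,1-|s|/\eta\}$, define on $M\times B_r$
$$\Theta=2v+\chi\,(P-2v)\in\mathbb R^d,\qquad\Theta'=(\chi P',s)\in\mathbb R^{n-3}.$$
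Both maps are odd under $(x,v)\mapsto(\tau x,-v)$. They have no common zero, since one would give $\chi=1$ and $(P,P')=0$.

Let $\lambda$ be the line bundle of $M\to\bar M$. The quotient of $M\times B_r$ is the disc bundle of $\lambda^{\oplus d}$, and odd maps to $\mathbb R^d$ are sections of the pullback of $\lambda^{\oplus d}$. The linear homotopy from $2v$ to $\Theta$ has no zero on $|v|=r$. Perturb it slightly, keeping its initial section, to be smooth and transverse to zero.

Its zero set is a compact cobordism from $\bar M$ to a manifold $\bar M_1$. The ambient tangent bundle is the pullback of $T\bar M\oplus\lambda^{\oplus d}\oplus\mathbb R$, and the normal bundle is the pullback of $\lambda^{\oplus d}$. So the stable framing of $\bar M$ extends over the cobordism, as does the double cover. Thus $\bar M_1$ also represents $\beta$.

For a small perturbation, $\Theta'$ is a nowhere zero odd map on the double cover of $\bar M_1$. That cover is therefore classified by a map to $\mathbb{RP}^{n-4}$, contradicting Step 1. ∎

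## C Proof of Lemma 4

Put $\rho=1/\sigma$ and choose $t_0$ with $\rho''(t_0)\ne0$. For affine forms $\ell,r$, Taylor's theorem gives
$$\sigma(t_0+\varepsilon\ell)\big(\rho(t_0)+\varepsilon\rho'(t_0)\ell-\varepsilon^2\rho''(t_0)r\big)=1-\varepsilon^2\sigma(t_0)\rho''(t_0)\big(r+\tfrac12\ell^2\big)+o(\varepsilon^2).$$
The left side is a gated neuron, and an affine readout removes the constants. This proves the first claim.

Let $\mathcal M$ be the closure of the gated networks $\mathbb R^D\to\mathbb R^D$ of width $D$. It is closed under composition. By (2) and linear changes of coordinates, it contains all affine maps and all maps $z\mapsto z+\ell(z)^2v$.

Let $\mathfrak g$ be the set of polynomial vector fields $V$ such that, for both signs, $\mathcal M$ contains a family $\mathrm{id}\pm tV+o(t)$ as $t\downarrow0$. This is a vector space containing all fields of degree at most two. It is invariant under conjugation by invertible linear maps and by the shears $z\mapsto z+sz_1^2e_2$. The conjugate of $V$ by this shear is polynomial in $s$, with linear coefficient $\pm[z_1^2\partial_2,V]$. So this bracket lies in $\mathfrak g$. For $j\ge2$,
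$$[z_1^2\partial_2,\ z_1^{j-1}z_2\partial_2]=z_1^{j+1}\partial_2,\qquad[z_1^2\partial_2,\ z_1^{j-1}z_2\partial_1+z_1^{j-2}z_2^2\partial_2]=z_1^{j+1}\partial_1.$$
Hence, if $\mathfrak g$ contains all fields of degree $j$, it contains $\ell^{j+1}v$ for every linear form $\ell$ and vector $v$. These span the homogeneous fields of degree $j+1$. By induction, $\mathfrak g$ contains every polynomial field.

Let $F$ be a diffeomorphism, normalized by an affine map so that $F(0)=0$ and $dF_0=I$. Then $F_t(z)=F(tz)/t$ is a smooth isotopy from the identity to $F$. Take a compact neighborhood of the trajectories of a given compact set. There, approximate the velocity field within $\eta$ by a polynomial field that is piecewise constant in time. Euler steps for this field are available in $\mathcal M$, up to an error of smaller order than the step size. By Grönwall's inequality for the original field, their composition approximates $F$ within $O(\eta)+o(1)$. Thus $F\in\mathcal M$. ∎

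## D Proof of Proposition 8

We use standard facts about semialgebraic sets [Bochnak et al., 1998]. *Generic* means outside a semialgebraic set of lower dimension. Several arguments use the following count. Suppose that, in a semialgebraic family, each point of a set $X$ excludes a set of parameters of codimension greater than $\dim X$. Then a generic parameter is excluded by no point of $X$.

**Step 1: Two flags.** Choose generic $\ell_i,m_i\in\mathbb R^a$ for $i\le D$. Let $L$ and $W$ be the images of $v\mapsto(\langle\ell_i,v\rangle)_i$ and $v\mapsto(\langle m_i,v\rangle)_i$. Let $L'\subset L$ and $W'\subset W$ be the images of $\mathbb R^{a'}\subset\mathbb R^a$.

For a fixed matrix $M\ne0$, the equations $\ell_i^\top Mm_i=0$ have codimension $D$. Up to scale, rank-one $a\times a$ matrices have dimension $2a-2<D$. Likewise, $a'\times a'$ matrices of rank at most two have dimension $4a'-5<D$ up to scale. So none of these matrices satisfies all the equations. It follows that both parametrizations are injective, and that:

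- (i) $e\odot w\ne0$ for nonzero $e\in L$ and nonzero $w\in W$.
- (ii) $e_1\odot w_1+e_2\odot w_2\ne0$ for independent $e_1,e_2\in L'$ and $w_1,w_2\in W'$ not both zero.

Let $A_0$ have kernel $L$ and image $W^\perp$. Let $A_*$ map $L\cap L'^\perp$ isomorphically onto $W\cap W'^\perp$ and vanish on the orthogonal complement. For $\eta>0$, the matrix $A_\eta=A_0+\eta A_*$ has kernel $L'$ and image $W'^\perp$.

**Step 2: Pairs.** Write a pair as $c\pm\frac s2(e+b)$, where $e$ is a unit vector in $L$, $b\in L^\perp$ and $s>0$. These are coordinates on an open set of pairs. The two values of $G$ differ by $s$ times
$$(\operatorname{diag}c+A)(e+b). \tag{6}$$
For $A=A_0$, this vanishes at $(c,b)=0$. Its derivative there is $(c,b)\mapsto c\odot e+A_0b$, which is onto by (i). Let $N_e$ be the kernel of this derivative.

Let $\Omega$ be the set of $(e,c,b)$ for which the components of $(c,b)$ in $N_e$ and $N_e^\perp$ both have norm below a small $\rho$. By the implicit function theorem, there is an open neighborhood $\mathcal A$ of $A_0$ with the following property. For $A\in\mathcal A$, the map (6) is a submersion on $\Omega$, and its zero set in $\Omega$ is a graph over the open $\rho$-disc bundle of $(N_e)_e$.

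Let $\mathcal D$ be this zero set, with $s>0$ arbitrary. It is open in $\mathcal R_2$ and homotopy equivalent to $S^{a-1}$. It is invariant under the exchange $(e,c,b)\mapsto(-e,c,-b)$.

**Step 3: Triples.** Fix $\eta>0$ with $A_\eta\in\mathcal A$, and write $A=A_\eta+\varepsilon^2B$ with $\|B\|\le1$. Identify $\mathcal T$ with the triples $(e_1,e_2,e_3)$ of unit vectors in $L'$ with sum zero. We look for
$$z_i=\varepsilon(c+e_i)+\varepsilon^2b_i,\qquad b_1+b_2+b_3=0.$$
The values $G(z_i)$ agree exactly when the three vectors
$$c\odot(e_i+\varepsilon b_i)+\tfrac12(e_i+\varepsilon b_i)\odot(e_i+\varepsilon b_i)+\varepsilon Be_i+Ab_i$$
agree. Subtracting their mean gives an equation with values in the space of triples with sum zero.

At $\varepsilon=0$ this equation is affine in $(c,b)$, with linear part $(c\odot e_i+A_\eta b_i)_i$. This linear part is onto. Indeed, a triple $(w_i)$ with sum zero that is orthogonal to its image has $w_i\in W'$ and
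$$(w_1-w_3)\odot e_1+(w_2-w_3)\odot e_2=0,$$
so it vanishes by (ii).

Restrict the unknowns to the orthogonal complement of the kernel of the linear part. The equation then has a unique solution at $\varepsilon=0$. It continues to small $\varepsilon$, uniformly over $\mathcal T$ and $B$, and it is equivariant by uniqueness. The derivative remains onto, so the resulting triples lie in $\mathcal R_3$ for small $\varepsilon>0$. As $\varepsilon\to0$, the midpoints of their pairs tend to $0$ and the directions of their differences approach $L'$. Hence these pairs lie in $\mathcal D$. Fix such an $\varepsilon$, with $A\in\mathcal A$ for all $\|B\|\le1$.

**Step 4: Coranks.** Matrices of corank at least $i$ have codimension $i^2$, and $dG_z=\operatorname{diag}z+A$. So a generic $B$ gives the corank bound. Finally, each complex fiber of $G$ is a bounded algebraic set, since its points satisfy $\|z\|_\infty^2\le C(1+\|z\|_\infty)$. It is therefore finite. ∎

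## E Proof of Proposition 9

We need an equivariant form of general position.

**Lemma 11.** *Let a finite group act orthogonally on two Euclidean spaces. In the first, let $X_0\subset X$ be compact invariant semialgebraic sets on which the action is free. In the second, let $\mathcal R$ be an invariant smooth semialgebraic submanifold. Let $v:X\to\mathcal R$ be continuous, equivariant, and semialgebraic on $X_0$. Given finitely many semialgebraic sets $X'\subset X$ and $\mathcal R'\subset\mathcal R$, there is a continuous equivariant semialgebraic $v':X\to\mathcal R$, arbitrarily close to $v$ and equal to it on $X_0$, such that*
$$\dim\{x\in X'\setminus X_0:v'(x)\in\mathcal R'\}\le\dim X'-\operatorname{codim}\mathcal R'$$
*for all of them.*

*Proof.* Use a semialgebraic cutoff to blend a semialgebraic extension of $v|_{X_0}$ with a polynomial approximation of $v$. Averaging over the group gives an equivariant map $v_1$ close to $v$. Let $\varrho$ be the nearest-point retraction onto $\mathcal R$, and put
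$$v'=\varrho\big(v_1+\operatorname{dist}(\cdot,X_0)\,P\big).$$
Here $P$ is a small equivariant polynomial map of degree less than the order of the group. Since the action is free, interpolation on an orbit shows that $P\mapsto v'(x)$ is a submersion for $x\notin X_0$. A generic $P$ therefore satisfies the bounds. ∎

Let $\Sigma$ be the complement of $\mathcal J$. Over a point $z$ of corank $i$, the matrices $U$ with $(z,U)\in\Sigma$ have codimension at least $k+1-i$. By Proposition 8(1), $\Sigma$ has codimension at least $k+1$. Hence $\mathcal J$ is $(k-1)$-connected.

Since $G$ has finite fibers, each projection $\mathcal R_r\to\mathbb R^D$ is finite-to-one. So the tuples whose first point has corank at least $i$ have codimension at least $i^2$ in $\mathcal R_r$.

**Step 1: Triples and pairs.** Our free semialgebraic actions have equivariant triangulations, obtained by triangulating their quotients. So we can extend equivariant maps cell by cell.

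The space $\mathcal T$ is the Stiefel manifold of 2-frames in $\mathbb R^{a'}$, which is $(a'-3)$-connected. Also $d_3\le a'-2$ by (4). So there is an equivariant map $\Delta_3\to\mathcal T$. Proposition 8(3) and Lemma 11 turn it into a semialgebraic equivariant map $\Delta_3\to\mathcal R_3$ whose pairs lie in $\mathcal D$. Its first component has corank at least $i$ on a set of dimension at most $d_3-i^2$.

Let $\tau$ exchange the entries of a pair. Let $\Delta'\subset\Delta_2$ be the set of pairs that belong to a triple. The third point is unique, so $\Delta'\cong\Delta_3$. Choose $(z_*,z_*')\in\mathcal D$ with $dG$ invertible at both points.

Give $\Delta_2\times[-1,1]$ the involution $(\xi,\theta)\mapsto(\tau\xi,-\theta)$. Map $\Delta'\times\{0\}$ into $\mathcal D$ using the triples above. Send $\Delta_2\times\{1\}$ to $(z_*,z_*')$, and the other end to the exchanged pair. Since $d_2+1\le a-1$, this extends equivariantly to
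$$(\hat u,\hat u'):\Delta_2\times[-1,1]\to\mathcal D.$$
By Lemma 11 we may take it semialgebraic, with the following bounds. The set where $dG_{\hat u}$ has corank at least $i$ has dimension at most $d_2+1-i^2$. Its intersection with $\Delta'\times[-1,1]$ has dimension at most $d_3+1-i^2$.

**Step 2: Avoiding $\Sigma$.** Fix an injective matrix $U_*$. Put $U(x)=U_*+P(x)$, where $P$ is a small generic polynomial map of degree at most two. Such maps take independent values at any three points. For $\xi=(x,x')\in\Delta_2$, define the path
$$\gamma_\xi(\theta)=(\hat u(\xi,\theta),U(x)).$$
Its endpoint $\gamma_\xi(1)$ lies in $\mathcal J$. Let $\mathcal B$ be the compact semialgebraic set of $\xi$ whose path meets $\Sigma$. We claim that
$$\mathcal B\cap\tau\mathcal B=\emptyset,\qquad\mathcal B\cap\Delta'=\emptyset.$$

For the first claim, consider the triples $(\xi,\theta,\theta')$ for which the larger of the coranks at $\hat u(\xi,\theta)$ and $\hat u(\tau\xi,\theta')$ is $i$. They form a set of dimension at most $d_2+2-i^2$. Requiring both $\gamma_\xi(\theta)$ and $\gamma_{\tau\xi}(\theta')$ to lie in $\Sigma$ imposes codimension at least $2k+2-2i$ on $P$. This exceeds the dimension, because $2k-d_2\ge3$ and $i^2-2i\ge-1$. The second claim follows in the same way from $k+1-i>d_3+1-i^2$.

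Choose a continuous semialgebraic $\psi:\Delta_2\to[0,1]$ equal to $1$ on $\mathcal B$ and to $0$ on $\tau\mathcal B\cup\Delta'$. Put $\phi=\psi-\psi\circ\tau$. On the projection $Z\subset K^+$ of $\Delta_2$, define
$$u(x)=\hat u(\xi,\phi(\xi)),\qquad\xi=(x,x').$$
If $x$ has two partners, then $\phi(\xi)=0$ for both, and the two values agree by Step 1. So $u$ is well defined, and it is continuous by compactness. Since $\phi$ is odd, $u$ sends $\Delta_2$ into $\mathcal R_2$. By construction it sends $\Delta_3$ into $\mathcal R_3$.

Moreover, $\gamma_\xi(\theta)\in\mathcal J$ for all $\theta\ge\phi(\xi)$, because either $\xi\notin\mathcal B$ or $\phi(\xi)=1$. In particular $(u,U)$ maps $Z$ into $\mathcal J$.

**Step 3: Extension to the ball.** Slide $\theta$ from $\phi(\xi)$ to $1$, and then shrink $P$ to zero. This is a null-homotopy of the composite $\Delta_2\to Z\to\mathcal J$.

The projection $\Delta_2\to Z$ identifies points only within $\Delta'$. The image of $\Delta'$ has dimension at most $d_3\le k-3$, so $(u,U)$ is null-homotopic on that image. This gives a second null-homotopy on $\Delta'$, which we take to end at $(z_*,U_*)$. The two are homotopic relative to their ends, since $\mathcal J$ is $(d_3+1)$-connected. By homotopy extension, we may assume that they agree.

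The null-homotopy now descends to $Z$. Hence $(u,U)|_Z$ extends to a continuous map $K^+\to\mathcal J$.

**Step 4: Independence.** Add another small generic polynomial map of degree at most two to $U$. Fix a tuple in $\Delta_r$. A dependence is a nonzero tuple $(w_i)$ with $\sum_iw_i=0$ and $w_i\perp H_{x_i}$. Let $S$ be the set of indices with $w_i\perp\operatorname{im}dG_{u(x_i)}$. Since $(u(x_i))_i\in\mathcal R_r$, we have $|S|<r$.

All coranks are now at most $k$. So for a given $S$, the tuples $(w_i)$ have dimension at most $|S|k+(r-|S|-1)D-1$ up to scale. Each $i\notin S$ imposes $D-k$ independent conditions on $U(x_i)$. Dependence therefore has codimension at least $D-rk+1>d_r$, and a generic perturbation avoids it on all of $\Delta_r$. ∎

## F Proof of Proposition 10

We first record how to solve equations imposed on overlapping sheets.

**Lemma 12.** *Let $\pi$ be a local diffeomorphism into $\mathbb R^N$, and let $Q$ be a compact subset of its domain. Let $L_q$ be linear maps between fixed Euclidean spaces, continuous in $q\in Q$. Suppose that, over every point of $\pi(Q)$, the stacked map $(L_q)_q$ has a right inverse of norm less than $c$, for the maximum norm on the product.*

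1. *For every continuous $e$ on $Q$, there is a continuous $\xi$ on $\mathbb R^N$ with $L_q\xi(\pi q)=e(q)$ and $\sup|\xi|\le c\sup|e|$.*
2. *Let $F(q,\xi)$ be continuous with $|F(q,0)|\le\delta$, and let $F(q,\cdot)-L_q$ be $\frac1{2c}$-Lipschitz on $|\xi|\le2c\delta$. Then $F(q,\xi(\pi q))=0$ has a continuous solution with $\sup|\xi|\le2c\delta$.*

*Proof.* Extend $L$ and $e$ beyond $Q$, preserving the bound on $e$. Near any point $p$, all preimages in $Q$ lie on the finitely many local sheets through $\pi^{-1}(p)\cap Q$. Solve the equations on these sheets with a continuous right inverse, and glue by a partition of unity. This proves (1). For (2), apply (1) repeatedly to cancel the residual. Each application at least halves it. ∎

We also use **Gromov's convex integration theorem** [Gromov, 1986, §2.4; Eliashberg and Mishachev, 2002, Chapter 18]. A *principal subspace* of 1-jets is obtained by fixing the value at a point and the derivative on a hyperplane. A set of 1-jets of sections of a smooth bundle is *ample* if every component of its intersection with a principal subspace has that subspace as its convex hull. A field of jets is *holonomic* where it is the jet of a smooth section.

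The theorem says that a continuous field of jets in an open ample set is homotopic, within that set, to a holonomic field. The homotopy can move the underlying section arbitrarily little. It can also be fixed near any closed set near which the field is already holonomic.

**Step 1: A candidate for $dg$.** Let $\nu(x)\in\mathbb R^{k\times N}$ and $\mu(x)\in\mathbb R^{k\times D}$ have orthonormal rows spanning $(\operatorname{im}df_x)^\perp$ and $H_x^\perp$, respectively. Since $K^+$ is contractible, we can take $\nu$ smooth and $\mu$ continuous. The map
$$\pi(x,y)=f(x)+\nu(x)^\top y,\qquad y\in\mathbb R^k,$$
is a local diffeomorphism near $K^+\times\{0\}$.

Call a field of $k\times D$ matrices *independent* if its stack over every tuple of $\Delta_r$ has rank $rk$, for $r=1,2,3$. This is an open condition, and both $(\nu,0)$ and $\mu$ satisfy it. They are homotopic through independent fields. To see this, approximate both by polynomials, interpolate linearly, and add a small generic polynomial of degree at most two. Rank deficiency has codimension $D-rk+1=d_r+2$, which exceeds $\dim(\Delta_r\times[0,1])$.

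Subdivide this homotopy finely. For consecutive fields $\mu',\mu''$, Lemma 12(1) gives a matrix field $\Omega$ on $\mathbb R^N$ with $\|\Omega\|<1$ and
$$\mu''(x)\big(I+\Omega(f(x))\big)=\mu'(x).$$
Multiply the factors $I+\Omega$ and compose with $\iota$. This gives a continuous field $E_0$ of injective $D\times N$ matrices, homotopic to $\iota$, with
$$\mu(x)E_0(f(x))=\nu(x). \tag{7}$$
Since $G\circ u$ is constant on the fibers of $f$, there is also a continuous $w_0:\mathbb R^N\to\mathbb R^D$ with $w_0\circ f=G\circ u$.

**Step 2: The equations.** Choose smooth $\bar u,\bar U,\bar\mu$ within $\varepsilon$ of $u,U,\mu$. For small $\varepsilon$, the map
$$(v,y)\mapsto G\big(\bar u(x)+\bar U(x)v\big)+\bar\mu(x)^\top y,\qquad(v,y)\in\mathbb R^{d+1}\times\mathbb R^k,$$
has uniformly invertible derivative at $0$. Let $w\mapsto(v_x(w),\varphi_x(w))$ be its local inverse on a ball about $G(u(x))$. It is smooth in $x$. The radius of the ball, and bounds on three derivatives in $w$, are independent of $\varepsilon$. At the center, $v_x$ and $\varphi_x$ are $O(\varepsilon)$, and $d\varphi_x=\mu(x)+O(\varepsilon)$.

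For a large constant $\Lambda$ and $q=(x,y)$, put
$$\Phi(q,w)=\varphi_x(w)-\Lambda y.$$
We seek an immersion $g$, close to $w_0$, with $\Phi(q,g(\pi q))=0$ for $q$ near $K\times\{0\}$. This suffices, because setting $y=0$ shows that
$$h(x)=\bar u(x)+\bar U(x)\,v_x(g(f(x)))$$
satisfies $G\circ h=g\circ f$ and is close to $u$.

**Step 3: A formal solution.** Let $V$ be a bounded neighborhood of $f(K^+)$. A *formal solution for $Q$* is a continuous pair $(w,E)$ on $V$, with $E$ injective, such that for all $q\in Q$,
$$\Phi(q,w)=0,\qquad\partial_q\Phi(q,w)+\partial_w\Phi(q,w)\,E\,d\pi_q=0. \tag{8}$$
Here $w$ and $E$ are evaluated at $\pi q$. With $E=\Lambda E'$, these equations become
$$\varphi_x(w)-\Lambda y=0,\qquad d\varphi_x(w)\,E'\,d\pi_q-dy+\Lambda^{-1}\partial_x\varphi_x(w)=0.$$

Take $Q=K^+\times\{|y|\le\Lambda^{-2}\}$, with $\Lambda$ large in terms of $\varepsilon$ and the smooth approximations. By (7), the pair $(w,E')=(w_0,E_0)$ solves both equations up to $O(\varepsilon)$. Their linearization is block triangular, with diagonal blocks close to $\dot w\mapsto\mu\dot w$ and $\dot E'\mapsto\mu\dot E'd\pi$.

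By compactness, every fiber of $\pi|_Q$ is close to a tuple in some $\Delta_r$. Since $\mu$ is independent, the stacked linearizations have right inverses bounded independently of $\varepsilon$ and $\Lambda$. The second derivatives in $(w,E')$ are uniformly bounded as well. For small $\varepsilon$, Lemma 12(2) gives an exact solution within $O(\varepsilon)$ of $(w_0,E_0)$. In particular, $E$ is injective on $V$ and homotopic to $\iota$.

**Step 4: Integration.** Let $M_r$ be the compact set of points with at least $r$ preimages under $f|_K$. We treat $r=3,2,1$ in turn, starting from $M_4=\emptyset$. Suppose we have a formal solution for an open neighborhood $Q$ of $K\times\{0\}$, holonomic on an open set $O\supset M_{r+1}$.

Every point of the compact set $S=M_r\setminus O$ has exactly $r$ preimages in $K\times\{0\}$. These preimages therefore form an open subset of $\pi^{-1}(S)$. Delete the other preimages of $S$ from $Q$, and then shrink $Q$ to a relatively compact neighborhood of $K\times\{0\}$ in what remains. Now $\pi(\partial Q)$ misses $S$. So $\pi|_Q$ is an $r$-sheeted covering over some neighborhood $W\subset V$ of $S$.

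Over $W$, stack the $r$ equations and write them locally as $\Phi(p,w)=0\in\mathbb R^{rk}$. For $w$ near $w_0(p)$, the derivative $\partial_w\Phi$ is onto because $\mu$ is independent. The derivative $\partial_p\Phi$ is onto because $-\Lambda^{-1}\partial_p\Phi$ is close to a stack of $\nu$. The solutions thus form a manifold submersed onto $W$, and (8) describes the 1-jets of its sections. Passing to a fiberwise tubular neighborhood of a smooth section close to $w$, we may treat this manifold as a bundle.

For such a jet, $E$ is injective exactly when its restriction
$$E:\ker\partial_p\Phi\to\ker\partial_w\Phi$$
is injective. These spaces have dimensions $d_r$ and $d_r+1$. This condition is open, and we check that it is ample. Fix $E$ on a hyperplane. If the hyperplane contains $\ker\partial_p\Phi$, then either all extensions are injective or none is. Otherwise, the injective extensions form either the empty set or the complement of an affine subspace of codimension two.

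Choose an open $W_1\supset S$ with compact closure in $W$. Apply Gromov's theorem on $W$, relative to the closed set $(M_r\cap W)\setminus W_1\subset O$. Run the resulting homotopy for time $\chi(p)$, where $\chi:W\to[0,1]$ has compact support and equals $1$ near $\overline{W_1}$. The result is a formal solution for $Q$ that is holonomic near $M_r$. Its derivative field is still homotopic to $\iota$, and $w$ has moved arbitrarily little.

After the step $r=1$, the map $g=w$ is the required immersion near $f(K)$. ∎

## G Proof of Theorem 5

Take $h$ and $g$ from Proposition 10. Choose $h$ so close to $u$ that it sends the $r$-fold tuples of $f|_K$ into $\mathcal R_r$.

Let $C\subset K$ consist of the origin and all segments from it to points of the double set of $f|_K$. Put $Y=f(C)$. These sets are compact and semialgebraic, and (4) gives
$$2\dim Y+2\le D. \tag{9}$$

**Step 1: Making $g$ injective on $Y$.** We first describe local perturbations that preserve $G\circ h=g\circ f$. Let $p_0\in Y$ have preimages $x_1,\dots,x_r$ in $K$. On a small ball $V_0$ about $p_0$, let $h_i$ be the composition of $h$ with a smooth local left inverse of $f$ at $x_i$.

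Near the tuple $(h(x_i))_i$, complete the submersion (5) to a coordinate system by $D$ further coordinates $\kappa$. Let $\chi$ be a cutoff supported in $V_0$ and equal to $1$ near $p_0$. For small $\theta\in\mathbb R^D$, define $(h_i^\theta(p))_i$ by adding $\chi(p)\theta$ to the $\kappa$-coordinates of $(h_i(p))_i$ and keeping (5) fixed.

Then $G(h_i^\theta)-G(h_i)$ does not depend on $i$. Add this function to $g$ to obtain $g^\theta$, and replace $h$ by $h_i^\theta\circ f$ near $x_i$. The identity $G\circ h=g\circ f$ is preserved on $K$.

Suppose that $g^\theta(p)=g(p')$, where $p\in Y\cap\{\chi=1\}$ and $p'\in Y\setminus V_0$. Then
$$G(h_i^\theta(p))=G(h_i(p))+g(p')-g(p)\qquad\text{for all }i.$$
So $(p,(h_i^\theta(p))_i)$ lies in the preimage, under $\mathrm{id}\times G\times\cdots\times G$, of a smooth image of a subset of $Y\times Y$. This product map is semialgebraic with finite fibers. It is therefore an immersion on each piece of a finite partition into manifolds, and taking preimages does not increase Hausdorff dimension. Since $\theta$ is a smooth function of $(p,(h_i^\theta(p))_i)$, the values of $\theta$ that allow such a coincidence have dimension at most $2\dim Y<D$.

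There is $\delta>0$ such that every map $C^1$-close to $g$ separates distinct points of $Y$ at distance less than $\delta$. Cover $Y$ by finitely many sets $\{\chi=1\}$ whose balls $V_0$ have diameter less than $\delta$. The same balls and cutoffs serve for all nearby solutions. Apply the perturbations in turn, each so small that the separations already achieved persist. Then $g$ is injective on $Y$.

**Step 2: Undoing $g$ near $Y$.** Immersions of positive codimension whose derivatives are homotopic through injective maps are regularly homotopic [Hirsch, 1959]. Let $g_t$ be a smooth regular homotopy from $g$ to $\iota$. Replace it by $g_t(p)+t(1-t)Mp$, where $M$ is a small matrix.

For $p\ne p'$ and $0<t<1$, a coincidence imposes $D$ conditions on $M$. By (9) and Sard's theorem, almost every $M$ makes all the maps injective on $Y$. By compactness, they embed a common neighborhood of $Y$. The isotopy extension theorem gives a diffeomorphism $\Psi$ of $\mathbb R^D$ and an open set $O\supset Y$ with
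$$\Psi\circ g=\iota\quad\text{on }O.$$

**Step 3: Shrinking $f(K)$ into $O$.** Write $C_\delta=\{x:\operatorname{dist}(x,C)<\delta\}$, and choose $\delta$ with $f(K\cap C_\delta)\subset O$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $0$ on $C_{\delta/2}$ and to $1$ outside $C_\delta$.

Both $K$ and $C_\delta$ are star-shaped about the origin, so the forward flow of $\xi(x)=-\chi(x)x$ preserves them. Outside $C_\delta$ this flow contracts exponentially. At a sufficiently large time it is therefore a smooth embedding $e:K\to K\cap C_\delta$.

The field $df(\xi)$ extends to a smooth compactly supported vector field on $\mathbb R^N$. Indeed, near a point with one preimage in $K$, extend it using a local left inverse of $f$. Near a point with several preimages, extend it by zero, since $\xi$ vanishes near the double set. Then glue by a partition of unity. The flow of this extension gives a diffeomorphism $\Xi$ of $\mathbb R^N$ with $\Xi\circ f=f\circ e$ on $K$.

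**Step 4: The factorization.** On $K$ we now have
$$\Psi\circ G\circ h\circ e=\Psi\circ g\circ f\circ e=\iota\circ f\circ e=\iota\circ\Xi\circ f.$$
The right side is an immersion, so $h\circ e$ is an immersion. If $h(e(x))=h(e(x'))$, the identity gives $f(e(x))=f(e(x'))$. Since $h$ separates the points of every double pair, it follows that $x=x'$.

Thus $h\circ e$ is a smooth embedding of a closed ball in $\mathbb R^D$. It therefore has the form $x\mapsto\Psi_1(x,0)$ for a diffeomorphism $\Psi_1$ [Palais, 1960]. Taking $\Psi_2=(\Xi^{-1}\times\mathrm{id}_{\mathbb R})\circ\Psi$ proves the theorem. ∎
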